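# Non-parametric estimation of non-linearity in a cascade system with a wandering delay: minimax rates, fast algorithms and a low-degree barrier

Claude

*Autonomous unpublished manuscript*

**List of symbols**

- $N$: number of output measurements
- $R$, $\delta$: the non-linearity and its smoothness
- $d_k$, $H$: the delay and its wandering exponent
- $K$: number of basis functions
- $T$, $W$: block length and cell width used to approximate the delay
- $D$: size of the initial search, or order of a statistic

**Keywords:** Hammerstein system; Time-varying delay; Minimax rate; Multiscale alignment; Deletion channel; Low-degree method

## Abstract

We study recovery, up to scale, of the non-linearity of a Hammerstein system whose unknown delay starts at zero and changes by $O(t^H)$ in $t$ steps, $0<H<1$. The input is white, with a density bounded above and below. The dynamics has non-zero static gain, the noise is sub-Gaussian and may be coloured, and both filters satisfy a mild decay condition. For Hölder smoothness $\delta$, the minimax $L^2$ rate is shown to be $N^{-\delta(1-H)/(2\delta+1-H)}$. A coarse-to-fine alignment algorithm attains it in polynomial time for $H<1/2$, and up to logarithms for $H=1/2$.

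For $H>1/2$ the algorithm trades time for accuracy. In time $e^{O(D)}N^{O(1)}$ it reaches, up to logarithms, the error $(N^{2-2H}D^{2H-1})^{-\delta/(4\delta+1)}$, until the minimax rate is met. For $\delta\ge1/4$ we prove a matching low-degree bound: at a small multiple of this amplitude, no statistic of order $D$ separates a suitable random system from one whose input and output are independent. As a by-product, the direction of a $K$-dimensional Gaussian linear regression is recovered in polynomial time from $K\,\mathrm{polylog}\,K$ responses left after independent unmarked deletions, at any fixed noise level and any known deletion probability below one.

## 1. Introduction

A Hammerstein system is a static non-linearity followed by linear dynamics. Its non-parametric identification began with [9] and is surveyed in [10]. Hasiewicz [13] estimated the non-linearity from empirical multiscale coefficients and obtained the rate $N^{-\delta/(2\delta+1)}$ of ordinary regression [22]. A distinctive feature of that paper is that a delay costs nothing, because the output record can be shifted before the coefficients are computed.

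This requires the delay to be constant. If clocks drift, or samples are lost and carry no time stamps, no single shift aligns the records. The non-linearity is then needed to find the alignment, and the alignment is needed to find the non-linearity. We ask what accuracy remains possible and how much computation it takes.

Suppose that the delay changes by $O(t^H)$ in $t$ steps. Under the assumptions of Section 2 we obtain three results.

1. The minimax rate is $N^{-\delta(1-H)/(2\delta+1-H)}$. Every $H>0$ therefore changes the exponent.
2. For $H<1/2$ this rate is attained in polynomial time, without any initial guess of the non-linearity. At $H=1/2$, which covers random losses, only logarithms are lost.
3. For $H>1/2$ our algorithm needs an initial search to approach the minimax rate. For $\delta\ge1/4$, its whole trade-off between search size and accuracy is matched, up to logarithms, by a low-degree lower bound for the associated detection problem.

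Later refinements of the non-parametric theory, such as [18], keep the timing fixed. Delays have also been treated parametrically, for Hammerstein models in [19] and with Markov variation in [25].

The closest estimation problem is the unlabeled ordered sampling of Haghighatshoar and Caire [12], that is, linear regression with responses deleted at unknown positions. They proposed alternating between alignment and fitting, as we do. Their recovery guarantee rests on an isometry property established for a small fraction of deletions, and its error bound does not vanish at a fixed signal-to-noise ratio. Recent work on the deletion channel [15, 5] measures the information between two such records when the link between them is known. In particular, [5] finds a fourth-power law for weak correlation, which agrees with our case $H=1/2$.

Our lower bounds use the second-moment argument for hidden paths of Arias-Castro, Candès, Helgason and Zeitouni [2] (see also [4]) and the idea of unpredictable paths [3, 11]. There the signal is a single number. Here it is an unknown function, and its dimension produces both the new rate and the change at $H=1/2$. The low-degree framework is taken from [17, 16]. Related trade-offs are known for sparse principal components [8] and single-index models [6].

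Section 2 states the problem. Section 3 describes multiscale approximations of the non-linearity and of the delay. The algorithm is given in Section 4 and the theorems in Section 5. Section 6 treats random losses. The main proofs are in the appendices.

## 2. Statement of the problem

We observe the inputs $x_1,\dots,x_{\lceil 2bN\rceil}$ and the outputs

$$y_k=\sum_{p=0}^\infty\lambda_pR(x_{\tau_k-p})+z_k,\qquad z_k=\sum_{p=0}^\infty\omega_p\varepsilon_{k-p},\qquad k=1,\dots,N. \tag{2.1}$$

The integers $\tau_k=bk-d_k$ are unknown. The number $b\ge1$ is the nominal ratio of the sampling rates. The case $b=1$ is a pure varying delay, and $b>1$ allows for lost outputs.

Fix $\delta>0$, $0<H<1$, $B\ge1$ and $\Lambda\ge2$. We call $\zeta$ sub-Gaussian with constant $\Lambda$ if $E\exp(\zeta^2/\Lambda^2)\le2$. The assumptions are as follows.

**(a)** The inputs $x_j$, $j\in\mathbb Z$, are i.i.d. on $[0,1]$, with an unknown density satisfying $\Lambda^{-1}\le f\le\Lambda$.

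**(b)** With $\nu=\lceil\delta\rceil$, the function $R$ and its first $\nu-1$ derivatives are bounded by $\Lambda$, and
$$|R^{(\nu-1)}(x)-R^{(\nu-1)}(x')|\le\Lambda|x-x'|^{\delta-\nu+1}.$$
As in [13], $ER(x_0)=0$.

**(c)** The $\varepsilon_k$ are i.i.d., centred, sub-Gaussian with constant $\Lambda$, and independent of the inputs. The unknown filters satisfy
$$\sum_p\lambda_p=1,\qquad\sum_p(1+p)^{1/2}|\lambda_p|\le\Lambda,\qquad\sum_p(1+p)^{1/2}|\omega_p|\le\Lambda .$$

**(d)** The delay is deterministic, $d_0=0$, and
$$|d_k-d_l|\le B|k-l|^H,\qquad0\le k,l\le N. \tag{2.2}$$

Unit gain in (c) is a normalization of a non-zero gain. Random delays independent of the input and noise are handled by conditioning. The algorithm uses $b,B,H$ and $\delta$.

As is usual for a cascade, $R$ is estimated up to a multiplicative constant. We use the loss
$$\Delta(\hat R,R)=\inf_{|c|\ge1/4}\|\hat R-cR\|_{L^2[0,1]} .$$
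The restriction on $c$ prevents the zero estimate from being trivially exact. The statement $\Delta=O(r_N)$ *uniformly in probability* means that
$$\lim_{t\to\infty}\limsup_{N\to\infty}\ \sup P(\Delta>tr_N)=0,$$
where the supremum runs over all systems and delays satisfying (a)–(d).

## 3. Multiscale approximation

*The non-linearity.* Let $V_m$ consist of the functions that are polynomials of degree less than $\nu$ on each dyadic interval of length $2^{-m}$. Its dimension is $K=\nu2^m$. Let $\varphi(x)\in\mathbb R^K$ be its orthonormal basis of scaled and translated Legendre polynomials [1], so that $|\varphi(x)|^2\le\nu K$. Put
$$a=E\varphi(x_0)R(x_0),\qquad G=E\varphi(x_0)\varphi(x_0)^\top .$$
The eigenvalues of $G$ lie in $[\Lambda^{-1},\Lambda]$. The function $R_m=\varphi^\top G^{-1}a$ is the projection of $R$ onto $V_m$ in $L^2(f)$. Taylor's formula gives
$$\|R-R_m\|_2\le CK^{-\delta}. \tag{3.1}$$

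*The delay.* Take an integer block length $T\le N$ and put $W=\lceil BT^H\rceil$. Suppose that $2W\le T$. Output $k$ belongs to block $s(k)=\lfloor(k-1)/T\rfloor$. The input indices are divided into cells $Q_l=(lW,(l+1)W]\cap\mathbb Z$.

A *path* at scale $T$ is an integer sequence $\pi=(\pi_0,\dots,\pi_{s(N)})$ with $\pi_0=0$ and $|\pi_{s+1}-\pi_s|\le1$. It assigns to output $k$ a *window* of seven cells,
$$J_k(\pi)=\bigcup_{|l-l_k|\le3}Q_l,\qquad l_k=\lfloor bk/W\rfloor-\pi_{s(k)} .$$
There are at most $3^{N/T}$ paths. We need three properties.

**(P1)** The sequence $\pi^*_s=\lfloor d_{sT}/W\rfloor$ is a path, and $J_k(\pi^*)$ contains $\tau_k-p$ for $0\le p\le W$. Indeed, the delay changes by at most $W$ over a block, so $|\tau_k/W-l_k|<2$.

**(P2)** For every path, each cell lies in at most $17W$ windows. Indeed, $l_{k'}-l_k\ge(k'-k)/(2W)-2$ for $k'>k$.

**(P3)** Every $j\in J_k(\pi)$ satisfies $|j-bk|\le W(N/T+5)\le6NW/T$.

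## 4. Identification algorithm

Choose $K$ and a search size $D$ with $1\le D\le K\le N$. For $i=0,\dots,q$, where $q=\lfloor\log_2(K/D)\rfloor$, put
$$T_i=2^i\lfloor N/K\rfloor,\qquad W_i=\lceil BT_i^H\rceil .$$
We require
$$\log N\le W_i\le T_i/\log^3N,\qquad0\le i\le q. \tag{4.1}$$
This holds for large $N$ if $B\le\log^2N$ and $N/K$ exceeds a fixed positive power of $N$.

Scale $T_i$ uses its own segment of outputs,
$$I_i=\Big\{k:\ \frac12+\frac1{2i+3}<\frac kN\le\frac12+\frac1{2i+2}\Big\},\qquad n_i=|I_i|\asymp\frac N{(i+1)^2}.$$
Coarser scales use earlier data. Write $\varphi_j=\varphi(x_j)$. Let $\bar\varphi$ and $\hat G$ be the averages of $\varphi_j$ and $\varphi_j\varphi_j^\top$ over $1\le j\le N/4$. For a path at scale $T_i$ define
$$\hat a_i(\pi)=\frac1{n_i}\sum_{k\in I_i}y_k\sum_{j\in J_k(\pi)}(\varphi_j-\bar\varphi). \tag{4.2}$$

**Step 1.** Start one run from each path $\pi^{(q)}$ at the coarsest scale.

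**Step 2.** In each run, for $i=q-1,\dots,0$, choose the path $\pi^{(i)}$ at scale $T_i$ that maximizes
$$\big\langle\hat a_{i+1}(\pi^{(i+1)}),\ \hat a_i(\pi)\big\rangle . \tag{4.3}$$
Break ties by a fixed rule.

**Step 3.** Among the final vectors $\hat a_0(\pi^{(0)})$, let $\hat a$ be one of largest norm. Return
$$\hat R(x)=\varphi(x)^\top\hat G^{-1}\hat a, \tag{4.4}$$
or zero if $\hat G$ is singular.

*Remark 4.1.* The criterion (4.3) is a sum over blocks, each term depending on one value $\pi_s$. It is maximized by dynamic programming, as in time warping [21]. There are at most $3^{4D}$ runs, so the algorithm needs $3^{4D}N^{O(1)}$ arithmetic operations. Using fresh data at each iteration is a familiar device [20].

*Remark 4.2.* For $\nu=1$, (4.4) is a ratio of empirical Haar coefficients, as in [13]. The single input paired there with each output is replaced here by a window chosen from the data.

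*Remark 4.3.* At coarse scales, the noise in $\hat a_i$ can exceed $|a|$ by a power of $N$. The vector is nevertheless useful. Its small correlation with $a$, accumulated over long blocks, suffices to align the next scale.

## 5. Rates of convergence

Put
$$K_N=N^{\frac{1-H}{2\delta+1-H}},\qquad r_N=K_N^{-\delta}=N^{-\frac{\delta(1-H)}{2\delta+1-H}} .$$
For $H\ge1/2$ and $1\le D\le K_N$, put
$$r_N(D)=\big(N^{2-2H}D^{2H-1}\big)^{-\frac\delta{4\delta+1}} .$$
Then $r_N(K_N)=r_N$ and $D\le r_N(D)^{-1/\delta}\le K_N$. For $H=1/2$ we have $r_N(D)=r_N$ for all $D$. We say that the algorithm is *tuned to* $r$ if $m$ is the least level with $K\ge r^{-1/\delta}$.

**Theorem 1.** Let (a)–(d) hold.

(i) The algorithm tuned to $r_N$, with $D=K_N$, satisfies $\Delta(\hat R,R)=O(r_N)$ uniformly in probability.

(ii) If $B\ge b+2$, there is $\gamma>0$ such that, for large $N$, every estimate $\tilde R$ satisfies
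$$\sup P\{\Delta(\tilde R,R)\ge\gamma r_N\}\ge1/2 .$$
This holds even if the input is known to be uniform, the system memoryless, and the noise white and standard Gaussian.

*Proof:* See Appendices A and B.

**Theorem 2.** Let (a)–(d) hold. The following bounds are uniform in probability.

(i) If $H<1/2$, the algorithm tuned to $r_N$, with $D=1$, runs in polynomial time and satisfies $\Delta(\hat R,R)=O(r_N)$.

(ii) If $H\ge1/2$ and $1\le D\le K_N$, the algorithm tuned to $r_N(D)$ runs in time $e^{O(D)}N^{O(1)}$ and satisfies
$$\Delta(\hat R,R)=O\big(r_N(D)\log^4N\big).$$

*Proof:* See Appendix A.

A statistic has *order* $D$ if it is a sum of terms, each depending on at most $D$ outputs and in any way on all the inputs. The estimate of [13] has order one. A polynomial of degree $D$ in the outputs, with input-dependent coefficients, has order $D$.

**Theorem 3.** Let $H>1/2$, $\delta\ge1/4$ and $B\ge b+2$. There are $\gamma_0,C>0$ with the following property. For $0<\gamma\le\gamma_0$ and $1\le D\le K_N$, there is a prior on systems and delays satisfying (a)–(d) under which $\|R\|_2=\gamma r_N(D)$ and
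$$|E_1F-E_0F|\le C\gamma\sqrt{\operatorname{var}_0F} \tag{5.1}$$
for every statistic $F$ of order $D$ with terms in $L^2(P_0)$. Here $P_1$ is the law of the data under the prior, and $P_0$ is the product of its input and output marginals.

*Proof:* See Appendix C.

*Remark 5.1.* Theorem 3 concerns detection, but it bears directly on estimation. Suppose that a polynomial-time estimate, returning a piecewise polynomial, improved on $r_N(1)$ by a power of $N$. Appendix C turns it into a consistent polynomial-time test between two laws that obey (5.1) with $D$ a power of $N$. This is the usual low-degree evidence of computational hardness [17]. It is not a lower bound for all polynomial-time algorithms.

*Remark 5.2.* We use an integrated loss because pointwise estimation is polynomially harder. For $B\ge b+2$ and an interior point $x_*$, even the sign of $R(x_*)$ cannot be found reliably, uniformly over the class, when $|R(x_*)|$ is a small multiple of $N^{-\delta(1-H)/(2\delta+1)}$ (Appendix B). An isolated bump is too weak to align the records, whereas many unknown bumps together can do so.

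The upper bounds follow from a statement that does not depend on the choice of basis.

**Proposition.** Let $(\varphi_j,w_j)\in\mathbb R^K\times\mathbb R$ be i.i.d., with $Ew_0=0$ and $E\varphi_0\varphi_0^\top\preceq\Lambda'I$. Let $w_0$ and $|\varphi_0|/\sqrt K$ be sub-Gaussian with constant $\Lambda'$, and put $a=E\varphi_0w_0$. Suppose that (2.1) holds with $w_j$ in place of $R(x_j)$. Assume (c), (d), (4.1), $1\le D\le K\le N$ and $B\le\log^2N$.

Then, for $N\ge N_0$ and $0<\eta<1$, with probability at least $1-\eta$ there is a number $c$ with $1/4\le|c|\le\Lambda$ such that
$$|\hat a-ca|\le\frac{CB^C}\eta\Big(\frac KN\Big)^{\frac{1-H}2}\times\begin{cases}1,&H<1/2,\\(K/D)^{\frac{2H-1}4}\log^4(eK/D),&H\ge1/2.\end{cases} \tag{5.2}$$
If all $\lambda_p\ge0$, then $c$ can be taken positive. The constants $C,N_0$ depend only on $b,H,\Lambda,\Lambda'$.

*Proof:* See Appendix A.

## 6. Example

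Suppose that each output sample is retained independently with a known probability $p_0\in(0,1)$, and that losses leave no mark. Then $\tau_k$ is a random walk with geometric steps, and $b=1/p_0$. By Bernstein's inequality and a union bound, (2.2) holds with $H=1/2$ and $B=C\log N$ with probability tending to one.

**Corollary 1.** Under (a)–(c) and such losses, the algorithm with $D=1$ attains, in polynomial time,
$$\Delta(\hat R,R)=O\big(N^{-\delta/(4\delta+1)}\log^CN\big)$$
uniformly in probability. No estimate attains $o(N^{-\delta/(4\delta+1)})$ uniformly.

*Proof:* Condition on the losses and apply Appendix A, where the constants are polynomial in $B$. The lower bound is proved in Appendix B. □

For a Lipschitz non-linearity the exponent thus falls from $1/3$ to $1/5$, however small the fixed loss probability is.

**Corollary 2.** Let $\varphi_j$ be independent standard Gaussian vectors in $\mathbb R^K$ and let $|\vartheta|=1$. Suppose that the responses $\langle\vartheta,\varphi_j\rangle+\varepsilon_j$, with i.i.d. centred sub-Gaussian noise of a fixed level, undergo the same losses. If $N$ retained responses are used and $K\le N/\log^{10}N$, then Steps 1–3 with $D=1$ give, in polynomial time,
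$$\big|\hat a/|\hat a|-\vartheta\big|=O\big((K/N)^{1/4}\log^CN\big)\quad\text{in probability}.$$

*Proof:* Apply the Proposition with $\lambda_0=1$, the other $\lambda_p$ zero, and $w_j=\langle\vartheta,\varphi_j\rangle$. Then $a=\vartheta$ and $c\ge1/4$. The restriction on $K$ gives (4.1). □

For random deletions, the direction in the problem of [12] is therefore recovered consistently from a nearly linear number of responses, without a warm start.

## 7. Conclusions

A constant delay leaves the rate of non-parametric identification unchanged, while a wandering delay lowers its exponent. Up to the random-walk exponent, alignment from coarse to fine scales attains the new minimax rate in polynomial time, with logarithmic losses at the endpoint. Beyond it, for $\delta\ge1/4$, the accuracy of our algorithm follows the low-degree detection threshold.

Some limitations remain.

1. The algorithm needs a non-zero static gain, synchronized starting times, and the parameters $b,B,H,\delta$.
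2. The lower bounds are worst-case statements, and their least favourable non-linearities shrink with $N$.
3. We have not optimized the logarithmic factors for $H\ge1/2$.

## Appendix A. Proof of the Proposition and the upper bounds

In this appendix $C$ is bounded by a constant times a fixed power of $B$. We use three known inequalities.

**(T1)** Let $\zeta$ have independent, centred, uniformly sub-Gaussian coordinates. For a finite family of matrices $M_\pi$, $\pi\in\Pi$,
$$E\max_\pi|M_\pi\zeta|\le C\max_\pi\|M_\pi\|_F+C\sqrt{\log|\Pi|}\,\max_\pi\|M_\pi\| .$$
This follows from the tail bound of [14] and a union bound.

**(T2)** For independent random vectors $\Phi_l\in\mathbb R^K$ [23],
$$E\Big\|\sum_l\Phi_l\Phi_l^\top\Big\|\le2\Big\|\sum_lE\Phi_l\Phi_l^\top\Big\|+C\log(2K)\,E\max_l|\Phi_l|^2 .$$

**(T3)** For independent $X_j$, an independent copy $(X_j')$, and integrable kernels with values in a finite-dimensional normed space [7, Theorem 3.1.1],
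$$E\Big\|\sum_{j\ne j'}h_{jj'}(X_j,X_{j'})\Big\|\le C\,E\Big\|\sum_{j\ne j'}h_{jj'}(X_j,X'_{j'})\Big\| .$$

### I. Decomposition

Put $\tilde\varphi_j=\varphi_j-E\varphi_0$, and set $\lambda_p=\omega_p=0$ for $p<0$. Write
$$\hat a_i(\pi)=c_i(\pi)a+Z_i(\pi)+e_i, \tag{A.1}$$
where
$$c_i(\pi)=\frac1{n_i}\sum_{k\in I_i}\sum_{j\in J_k(\pi)}\lambda_{\tau_k-j},\qquad e_i=\frac{7W_i}{n_i}\Big(\sum_{k\in I_i}y_k\Big)(E\varphi_0-\bar\varphi),$$
$$Z_i(\pi)=\frac1{n_i}\sum_{k\in I_i}y_k\sum_{j\in J_k(\pi)}\tilde\varphi_j-c_i(\pi)a .$$
The term $e_i$ does not depend on $\pi$. By (c), (P1) and (4.1), for large $N$,
$$|c_i(\pi)|\le\Lambda,\qquad c_i(\pi^*)\ge1-\Lambda W_i^{-1/2}\ge3/4. \tag{A.2}$$

By (2.2), the sequence $\tau$ takes each value at most $1+B^{1/(1-H)}$ times. Hence the matrices $(\lambda_{\tau_k-j})_{k,j}$ and $(\omega_{k-k'})_{k,k'}$ have absolute row and column sums at most $C$. Their operator norms are also at most $C$.

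Define
$$\alpha_i=\sqrt{W_i/T_i},\qquad\beta_i=\sqrt{KW_i/N}.$$
We have $E(\sum_{I_i}y_k)^2\le Cn_i$, and the covariance matrix of $\bar\varphi$ is at most $(C/N)I$. The Cauchy–Schwarz inequality gives, for a deterministic unit vector $u$,
$$E|e_i|\le C(i+1)\beta_i,\qquad E|\langle u,e_i\rangle|\le C(i+1)\alpha_i. \tag{A.3}$$

The interval defining $I_i$ is preceded by a gap of length $4g_i=N/((2i+3)(2i+4))$. Let $t_i$ be its midpoint. Let $\mathcal F_i$ be generated by $(\varphi_j,w_j)$ for $j\le bt_i$ and by $\varepsilon_k$ for $k\le t_i$.

Since $q\le\log_2N$, for large $N$ we have $BN^H+6N/\log^3N\le g_i$ for all $i\le q$. By (P3) and (4.1):

- $\bar\varphi$ and all data used at scales coarser than $T_i$ are $\mathcal F_i$-measurable;
- all windows used at scale $T_i$ lie to the right of $bt_i$;
- $k-t_i\ge g_i$ and $\tau_k-bt_i\ge g_i$ for $k\in I_i$.

### II. Fluctuations over all paths

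**Lemma.** We have
$$E\max_\pi|Z_i(\pi)|\le C(i+1)^2(\alpha_i+\beta_i).$$
For every $\mathcal F_i$-measurable unit vector $u$,
$$E\max_\pi|\langle u,Z_i(\pi)\rangle|\le C(i+1)^2\alpha_i .$$

*Proof.* Drop the index $i$. Let $\mathsf P=I$ and $\rho=K$ in the first case, and $\mathsf P=uu^\top$ and $\rho=1$ in the second. Put
$$\mathcal R=\sqrt{N\rho}+N/\sqrt T .$$
It suffices to prove $E\max_\pi|n\mathsf PZ(\pi)|\le C\sqrt W\,\mathcal R$.

At most $CN/W$ cells can occur in windows of this segment. For these cells put
$$\Phi_l=\sum_{j\in Q_l}\mathsf P\tilde\varphi_j,\qquad\Sigma=\sum_l\Phi_l\Phi_l^\top,\qquad\Psi_k(\pi)=\sum_{|l-l_k|\le3}\Phi_l .$$
By (P2), simultaneously for all paths,
$$\sum_{k\in I}\Psi_k(\pi)\Psi_k(\pi)^\top\preceq119\,W\Sigma. \tag{A.4}$$
Moreover,
$$E[\operatorname{tr}\Sigma\mid\mathcal F]\le CN\rho,\qquad E[\|\Sigma\|\mid\mathcal F]\le C(N+\rho T). \tag{A.5}$$
The trace bound follows from independence, and it implies the norm bound when $\mathsf P$ has rank one. When $\mathsf P=I$, symmetrization and the Khintchine–Kahane inequality give $(E|\Phi_l|^p)^{1/p}\le Cp\sqrt{KW}$ for $p\ge2$. Taking $p=\log N$ yields $E\max_l|\Phi_l|^2\le CKW\log^2N$. Now (T2) and (4.1) give (A.5).

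The same proof gives (A.5) for $\Sigma_1=\sum_j\mathsf P\tilde\varphi_j\tilde\varphi_j^\top\mathsf P$, where $j$ runs over the same cells. We now split $n\mathsf PZ(\pi)$ into four parts.

*The past.* Let $y_k^\circ=E[y_k\mid\mathcal F]$. It involves only filter coefficients with $p\ge g$, so (c) gives $E(y_k^\circ)^2\le C/g$. Thus $E\sum_{k\in I}(y_k^\circ)^2\le C$. By (A.4), (A.5) and the Cauchy–Schwarz inequality,
$$E\max_\pi\Big|\sum_ky_k^\circ\Psi_k(\pi)\Big|\le C\sqrt{WN\rho}.$$
For the remaining parts, condition on $\mathcal F$.

*The new noise.* Given the inputs, its contribution is $M_\pi\zeta$, where $\zeta$ consists of the $\varepsilon_k$ with $k>t$. By (A.4) and the bound on the filter norm, $M_\pi M_\pi^\top\preceq CW\Sigma$. Then (T1) and (A.5) bound the expected maximum by
$$C\sqrt W\,E\Big[\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|N/T}\Big]\le C\sqrt W\,\mathcal R. \tag{A.6}$$

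What is left is
$$\sum_{j,j'>bt}A_{jj'}(\pi)\,\mathsf P\tilde\varphi_jw_{j'}-nc(\pi)\mathsf Pa,\qquad A_{jj'}(\pi)=\sum_{k\in I}1\{j\in J_k(\pi)\}\lambda_{\tau_k-j'} .$$
Here $|A_{jj}|\le C$ and $\sum_jA_{jj}=nc(\pi)$.

*The diagonal.* This part is $\sum_jA_{jj}(\pi)\mathsf P(\tilde\varphi_jw_j-a)$. Symmetrize it with independent signs and apply (T1) to the signs. The relevant matrices have columns $A_{jj}(\pi)w_j\mathsf P\tilde\varphi_j$, so
$$M_\pi M_\pi^\top\preceq C(\max_jw_j^2)\Sigma_1 .$$
Since $E\max_jw_j^2\le C\log N$, the Cauchy–Schwarz inequality gives the bound $C\sqrt{\log N}\,\mathcal R$. By (4.1), this is at most $C\sqrt W\,\mathcal R$.

*The off-diagonal part.* Apply (T3), with the maximum over paths as the norm. This replaces $w_{j'}$ by an independent copy $w'_{j'}$. Add and subtract the diagonal of the decoupled sum. That diagonal is bounded as in the previous paragraph. The full decoupled sum is linear in $w'$, which is independent of the $\Phi_l$, and so is bounded as in (A.6). □

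### III. Passing from one scale to the next

Consider the run started from the deterministic path $\pi^{(q)}=\pi^*$. Let $u_i$ be the direction of its vector $\hat a_i(\pi^{(i)})$, or a fixed unit vector if that vector is zero. Then $u_{i+1}$ is $\mathcal F_i$-measurable. Define $u_a$ as the direction of $a$ in the same way.

Take $\Gamma_i=C(i+1)^4/\eta$ with $C$ large. By the Lemma, (A.3), Markov's inequality and $\sum_i(i+1)^{-2}<\infty$, the following hold together with probability at least $1-\eta$:
$$\max_\pi|Z_i(\pi)+e_i|\le\Gamma_i(\alpha_i+\beta_i),\qquad\max_\pi|\langle u_a,Z_i(\pi)+e_i\rangle|\le\Gamma_i\alpha_i\qquad(i\le q), \tag{A.7}$$
$$\max_\pi|\langle u_{i+1},Z_i(\pi)\rangle|\le\Gamma_i\alpha_i\qquad(i<q). \tag{A.8}$$
We work on this event. Put $\mathcal E=\Gamma_0(\alpha_0+\beta_0)$ and
$$\varrho=\max\Big\{8\mathcal E,\ 48\max_{i\le q}\Gamma_i\alpha_i,\ 8\max_{i<q}\sqrt{\Gamma_i\Gamma_{i+1}\alpha_i\beta_{i+1}}\Big\}.$$

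If $|a|\le\varrho$, then (A.1), (A.2) and (A.7) give $|\hat a-a|\le C\varrho$, and we take $c=1$.

Suppose that $|a|>\varrho$. We show by downward induction that $c_i(\pi^{(i)})\ge1/2$ in this run. For $i=q$ this follows from (A.2). Assume that $c'=c_{i+1}(\pi^{(i+1)})\ge1/2$. Then (A.7) gives
$$\langle\hat a_{i+1}(\pi^{(i+1)}),a\rangle\ge\tfrac12c'|a|^2,\qquad|\hat a_{i+1}(\pi^{(i+1)})|\le\tfrac32c'|a|+\Gamma_{i+1}\beta_{i+1}.$$
Consequently
$$\chi:=\langle u_{i+1},a\rangle\ge\frac{|a|^2}{3|a|+4\Gamma_{i+1}\beta_{i+1}}\ge8\Gamma_i\alpha_i .$$
Compare $\pi^{(i)}$ with $\pi^*$ in (4.3). The term $e_i$ cancels, and (A.8) yields
$$c_i(\pi^{(i)})\,\chi\ge\tfrac34\chi-2\Gamma_i\alpha_i\ge\tfrac12\chi .$$
This completes the induction.

The run therefore ends with a vector of norm at least $|a|/2-\mathcal E$. The selected vector is at least as long. It lies within $\mathcal E$ of $ca$, where $c=c_0(\pi)$ for its own path $\pi$. Hence $|c|\ge1/2-2\mathcal E/|a|\ge1/4$. If all $\lambda_p\ge0$, then $c\ge0$ by definition.

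In both cases the error is at most $C\varrho$. With $v=(K/N)^{(1-H)/2}$, we have
$$\beta_0\le Cv,\qquad\alpha_i\le C2^{-i(1-H)/2}v,\qquad\sqrt{\alpha_i\beta_{i+1}}\le C2^{i(2H-1)/4}v .$$
For $H<1/2$, geometric decay absorbs the factors $(i+1)^4$. For $H\ge1/2$, use $2^q\le K/D$. This proves (5.2). □

### IV. Proof of Theorems 1(i) and 2

The basis of Section 3 satisfies the hypotheses of the Proposition. In every case $K\le CK_N$, so (4.1) holds for large $N$.

The matrix $\hat G-G$ is block diagonal with blocks of size $\nu$. Its entries are averages of centred variables whose magnitude and variance are at most $CK$. Bernstein's inequality gives $\|\hat G-G\|=O(\sqrt{K\log N/N})$ uniformly in probability. Hence $\|\hat G^{-1}\|\le2\Lambda$ with probability tending to one. Also,
$$E|(\hat G-G)G^{-1}a|^2\le\frac CN\,E\big[|\varphi(x_0)|^2R_m(x_0)^2\big]\le\frac{CK}N .$$
The identity
$$\hat G^{-1}\hat a-cG^{-1}a=\hat G^{-1}\big[(\hat a-ca)+c(G-\hat G)G^{-1}a\big]$$
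and (3.1) show that $\Delta(\hat R,R)$ is of the order of
$$|\hat a-ca|+\sqrt{K/N}+K^{-\delta}.$$
The middle term is dominated by the right side of (5.2).

If $K\asymp K_N$, then $(K/N)^{(1-H)/2}\asymp K^{-\delta}\asymp r_N$. This gives Theorem 2(i). It also gives Theorem 1(i), where $K/D$ is bounded. For Theorem 2(ii),
$$(K/N)^{\frac{1-H}2}(K/D)^{\frac{2H-1}4}=\Big(\frac K{N^{2-2H}D^{2H-1}}\Big)^{1/4}\asymp K^{-\delta}\asymp r_N(D).\qquad\square$$

## Appendix B. Proof of Theorem 1(ii)

Take uniform inputs and $y_k=R(x_{\tau_k})+z_k$, with independent standard Gaussian $z_k$. We may reveal all inputs and, if $N$ is odd, one more output.

### I. An unpredictable delay

Let $U_{\ell i}$ be independent and uniform on $[0,1]$. Put
$$\xi(t)=c_H\sum_{\ell\ge0}2^{\ell H}\sum_{i\ge1}U_{\ell i}\,(1-|2^{-\ell}t-i|)_+ .$$
The inner sum vanishes at zero, lies in $[0,1]$, and is $2^{-\ell}$-Lipschitz. For $g\ge1$ we have $\sum_\ell2^{\ell H}\min(1,g2^{-\ell})\le Cg^H$. Thus a small $c_H>0$ ensures that $|\xi(k)-\xi(l)|\le|k-l|^H$ for integers $k,l\ge0$.

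Set
$$\sigma_k=\lfloor2bk+\xi(k)\rfloor,\qquad\tau_{2k-1}=\tau_{2k}=\sigma_k .$$
The sequence $\sigma$ is strictly increasing, and (2.2) holds with $B=b+2$.

For $0=k_0<k_1<\dots<k_s$ and any integers $j_1,\dots,j_s$,
$$P(\sigma_{k_1}=j_1,\dots,\sigma_{k_s}=j_s)\le\prod_{t=1}^sC(k_t-k_{t-1})^{-H}. \tag{B.1}$$
To prove this, let $g=k_s-k_{s-1}\ge2$. Choose $2^\ell\in(g/4,g/2]$ and the tent of that level centred nearest to $k_s$. The tent is at least $1/2$ at $k_s$ and vanishes on $[0,k_{s-1}]$. Given all other coefficients, the last equality in (B.1) has probability at most $Cg^{-H}$, and the earlier ones are determined. For $g=1$ use the bound one. Induction on $s$ finishes the proof.

Let $\sigma'$ be an independent copy. Let $M$ count the indices $1\le k\le\lceil N/2\rceil$ with $\sigma_k=\sigma_k'$. For every real $T>0$, (B.1) gives
$$E\binom Ms\le e^{N/T}\Big(C\sum_{g\ge1}g^{-H}e^{-g/T}\Big)^s\le e^{N/T}\big(CT^{1-H}\big)^s. \tag{B.2}$$

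### II. The likelihood

Fix a smooth function $\psi$, supported in $(0,1)$ and antisymmetric about $1/2$, with $\|\psi\|_2=1$. For an integer $K$ and $\theta\in\{-1,1\}^K$ put
$$R_\theta(x)=\mu\sum_{n=1}^K\theta_n\psi(Kx-n+1).$$
Then $\|R_\theta\|_2=\mu$, and (b) holds if $\mu K^\delta$ is small. The law of $R_\theta(x_0)$ is symmetric and does not depend on $\theta$.

The differences $y_{2k}-y_{2k-1}$ are independent noise. The remaining information is in $Y_k=(y_{2k-1}+y_{2k})/\sqrt2$, which equals $\sqrt2R_\theta(x_{\sigma_k})$ plus a standard Gaussian variable.

Write $U=\sqrt2R_\theta(x)$ and let $p$ be the standard Gaussian density. The conditional density of $Y$ given $x$ is
$$p(Y)e^{-U^2/2}(\cosh UY+\sinh UY).$$
The marginal density $\bar p(Y)=p(Y)E_x[e^{-U^2/2}\cosh UY]$ is even, and $\bar p\ge p/C$.

Write the ratio of these two densities as $1+h_\theta(x,Y)$. Under the product of the marginals, $h_\theta$ has mean zero in each argument separately. Its odd and even parts in $Y$ are orthogonal. Call their squared norms $\kappa_1$ and $\kappa_2$. The Gaussian identities
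$$\int p\,e^{-U^2}\sinh^2(UY)\,dY=\sinh(U^2),\qquad\int p\,(e^{-U^2/2}\cosh UY-1)^2\,dY=\cosh(U^2)-1$$
give
$$\kappa_1\le CER_\theta^2\le C\mu^2,\qquad\kappa_2\le CER_\theta^4\le C\mu^4. \tag{B.3}$$
Changing $\theta_n$ reverses the odd part on the $n$th interval and leaves the even part unchanged. Therefore
$$\langle h_\theta,h_{\theta'}\rangle=\kappa_1\langle\theta,\theta'\rangle/K+\kappa_2. \tag{B.4}$$

Let $P_0$ make the input and output records independent, with their true marginal laws. These laws depend on neither $\theta$ nor $\sigma$. Given $\theta$ and $\sigma$, the likelihood ratio against $P_0$ is
$$L_{\theta,\sigma}=\sum_Sh_{\theta,\sigma,S},\qquad h_{\theta,\sigma,S}=\prod_{k\in S}h_\theta(x_{\sigma_k},Y_k).$$
Two such products are orthogonal unless they involve the same outputs and the same inputs. Since $\sigma$ and $\sigma'$ are strictly increasing, $\sigma(S)=\sigma'(S)$ forces $\sigma=\sigma'$ on $S$. Hence
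$$E_0[h_{\theta,\sigma,S}\,h_{\theta',\sigma',S'}]=1\{S=S',\ \sigma=\sigma'\text{ on }S\}\,\langle h_\theta,h_{\theta'}\rangle^{|S|}. \tag{B.5}$$

### III. Proof of the theorem

Let $P_\theta$ be the law of the data, averaged over $\sigma$. Apply (B.2) with $T=(C_1\mu^2)^{-1/(1-H)}$ and $C_1$ large. By Jensen's inequality, (B.3) and (B.5),
$$\mathrm{KL}(P_\theta\|P_0)\le\log\sum_{s\ge0}E\binom Ms(\kappa_1+\kappa_2)^s\le\log2+CN\mu^{2/(1-H)} .$$
Take $K=\lceil K_N\rceil$ and $\mu=8\gamma r_N$. The bound becomes $\log2+C\gamma^{2/(1-H)}K$.

Hoeffding's inequality and greedy selection give at least $e^{K/8}/2$ sign vectors with pairwise $|\langle\theta,\theta'\rangle|\le K/2$. For two of them, and $|c|,|c'|\ge1/4$,
$$\|cR_\theta-c'R_{\theta'}\|_2^2\ge\mu^2(c^2+c'^2-|cc'|)\ge\mu^2/16 .$$
An estimate with $\Delta<\mu/8$ therefore identifies $\theta$ within this set. By Fano's inequality [24], it fails with average probability at least $1/2$ when $\gamma$ is small and $N$ is large. All delays in the mixture are admissible, so the theorem follows. □

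*Lower bound in Corollary 1.* Take $\sigma=\tau$, $Y_k=y_k$ and $U=R_\theta(x)$, and count coincidences over $k\le N$. A sum of $g$ geometric variables has atoms of size at most $Cg^{-1/2}$. Independence of the increments gives (B.1) with $H=1/2$, and the rest of the proof is unchanged.

*Proof of Remark 5.2.* Use the two functions $\pm\mu\psi(K(x-x_*)+t_*)$, where $\psi(t_*)\ne0$, $K=N^{(1-H)/(2\delta+1)}$ and $\mu=\gamma K^{-\delta}$. The argument for (B.3) gives $\kappa_1+\kappa_2\le C\mu^2/K=C\gamma^2N^{H-1}$. By (B.5) and (B.2) with $T=N$, both laws have $\chi^2$-divergence at most $C\gamma^2$ from the same $P_0$. Their total variation distance is thus at most $C\gamma$.

## Appendix C. Proof of Theorem 3

Use the construction of Appendix B with $r=r_N(D)$, $K=\lceil r^{-1/\delta}\rceil$ and $\mu=\gamma r$. Let $\theta$ be uniform and independent of $\sigma$.

If $|S|>D$, each term of $F$ omits both outputs of some pair $k\in S$. Integrating over that pair shows that the term is orthogonal to $h_{\theta,\sigma,S}$. Thus
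$$E_1F-E_0F=E_0[(F-E_0F)L_D],\qquad L_D=E_{\theta,\sigma}\sum_{1\le|S|\le D}h_{\theta,\sigma,S}.$$
By (B.5),
$$E_0L_D^2=\sum_{1\le s\le D}E\binom Ms\;E\langle h_\theta,h_{\theta'}\rangle^s .$$
Taking $T=N/s$ in (B.2) gives $E\binom Ms\le(C(N/s)^{1-H})^s$. Khintchine's inequality, (B.3) and (B.4) give
$$E|\langle h_\theta,h_{\theta'}\rangle|^s\le\big(C\mu^2\sqrt{s/K}+C\mu^4\big)^s .$$
As $H>1/2$, the $s$th term of the sum is at most
$$\Big[C\gamma^2N^{1-H}\big(r^2K^{-1/2}D^{H-1/2}+r^4\big)\Big]^s .$$
Since $\delta\ge1/4$ and $r\le1$, both $r^2K^{-1/2}$ and $r^4$ are at most
$$r^{2+1/(2\delta)}=N^{H-1}D^{1/2-H}.$$
The term is therefore at most $(C\gamma^2)^s$. For small $\gamma_0$ we obtain $E_0L_D^2\le C\gamma^2$, and the Cauchy–Schwarz inequality proves (5.1). □

*The test in Remark 5.1.* Fix $\gamma$, and take $D$ to be a sufficiently small power of $N$. The supposed estimate $\tilde R$, applied with sample size $\lfloor N/8\rfloor$, then has loss $o(\mu)$ in probability under $P_1$.

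Put $g=\tilde R/\|\tilde R\|_2$, with $g=0$ if $\tilde R=0$. Under $P_1$ we have $|\int gR|\ge\mu/2$ with probability tending to one. Compute the average over $N/2<k\le N$ of
$$y_k\sum_{|j-bk|\le BN^H}\Big(g(x_j)-\int_0^1g\Big).$$
Given $\theta$ and the delay, these data are independent of $g$. The conditional mean of the average is $\int gR$ under $P_1$ and zero under $P_0$.

Under either law, the average is a bilinear form in independent centred variables, with $O(N^{1+H})$ coefficients of size $O(1/N)$. Since $R$ is bounded and $\|g\|_2\le1$, its conditional variance is $O(N^{H-1})=o(\mu^2)$. Rejecting $P_0$ when its absolute value exceeds $\mu/4$ is a consistent test. □
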